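# A Short Proof of the Regret Bound for Exact Unlearning in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen-Tang and Arora (2026) showed that optimistic value iteration on noisy counts is $\rho$-TV-stable and has regret $\tilde O(H^2\sqrt{SAT}+H^3S^2A+H^{2.5}S^2A/\rho)$ over $T$ episodes of a tabular Markov decision process with $S$ states, $A$ actions and horizon $H$. We give a simpler proof of this theorem. The usual correction term, the entrywise Bernstein bounds and the $(1+1/H)$ recursion are replaced by a telescoping logarithm and one use of Markov's inequality. Stability and exact unlearning both follow from one translation of the noise. The proof also lowers the term $H^3S^2A$ to $H^2S^2A$, and it yields an exact unlearning procedure that retrains with probability at most $\rho$.

## 1 Introduction

Machine unlearning asks a trained system to remove the influence of one user's data on request (Cao & Yang, 2015). The removal is *exact* if the resulting system has the same distribution as one trained without that user. Retraining achieves this at a high cost. It can usually be avoided if changing one user moves the learner's output only slightly in total variation (TV) distance (Ullah et al., 2021; Ullah & Arora, 2023).

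Nguyen-Tang and Arora (2026), henceforth NA, brought this approach to reinforcement learning (RL). They run UCB-VI (Azar et al., 2017) on counts perturbed by a binary tree of Gaussian noise. Their main result, Theorem 4.1, says that this learner is TV-stable and pays only an additive price in regret.

**Why another proof?** The established analysis propagates the error of the optimistic value $\widetilde V$ through the true kernel $P$, although the algorithm plans with the empirical kernel $\widehat P$. This creates the *correction term* $(\widehat P-P)(\widetilde V-V^*)$, whose two factors depend on the same data. A crude bound on it loses $\sqrt S$ in the leading term. To avoid the loss, one applies Bernstein's inequality to each transition probability, absorbs a $1/H$ fraction of the error into the next step, and unrolls a recursion. We show that this term need not be introduced at all.

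Our results are the following.

1. We prove NA's stability and regret theorem for their learner, with $H^2S^2A$ in place of $H^3S^2A$ (Theorem 4.1). Remark 4.2 lists the misprints in their description that we correct.
2. We show that this learner admits exact unlearning with a single rejection test, which fails with probability at most $\rho$ (Theorem 3.1). NA use one test per tree level and obtain $\rho\sqrt{2\log_2T}$.

The only concentration results we quote are Markov's inequality, the Gaussian tail bound and the Azuma–Hoeffding inequality. We do not revisit NA's separate lower bound.

**Overview of Techniques.** Imagine betting on each next state at odds set by its past frequencies, smoothed by adding one to every count. These odds are nearly as good as the true ones, so no bettor is likely to gain more than $\tilde O(HS^2A)$ in log-wealth. Consider a bettor whose payoff is proportional to $2H-(\widetilde V-V^*)$. By the Bellman equation of the algorithm, her log-wealth grows in each episode by at least

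$$\frac1{2H}\sum_h\big(\text{suboptimality of the action taken}-2\times\text{confidence width}\big).$$

The total suboptimality is therefore at most twice the total width plus $\tilde O(H^2S^2A)$, which gives the regret bound.

For stability, replacing one user is cancelled exactly by translating the noise on one path of the tree. It remains only to compare a Gaussian vector with its translate. This takes the place of NA's Rényi composition argument and their case analysis over tree nodes.

**Related Work.** The learner and the theorem are due to NA. The tree mechanism comes from Dwork et al. (2010) and Chan et al. (2011), and Vietri et al. (2020) used it in private RL. We take the reflection coupling from Ullah et al. (2021); Ullah and Arora (2023) apply it to a tree node by node. Cancelling a change of data by a shift of the noise is a standard device in differential privacy. Jain et al. (2023) and Denisov et al. (2022) give related arguments for adaptively chosen streams.

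The analyses of Hoeffding-type UCB-VI that we know with leading term proportional to $\sqrt{SAT}$ all bound the correction term as Azar et al. (2017) do. They include the streamlined accounts of Agarwal et al. (2022) and Nguyen and Mehta (2023, Appendix F), the refinement of Drago et al. (2025), and the private version of Chowdhury and Zhou (2022). The shorter proof in Foster and Rakhlin (2023) loses $\sqrt S$. From this literature we keep the optimism induction and the final sum over visits. We also use the performance difference identity of Kakade and Langford (2002). For other bonuses, Zhang et al. (2021) and Lee and Oh (2025) already save a factor $H$ in the lower-order term by variance arguments.

Both ingredients of our betting lemma are classical. They are the log-loss bound for Laplace's rule (Cesa-Bianchi & Lugosi, 2006, Chapter 9) and the no-hypercompression inequality (Grünwald, 2007). In RL, the same mixture underlies the KL confidence sets of Jonsson et al. (2020), which Ménard et al. (2021) convert into Bernstein-type bounds. Foster et al. (2021) use log-loss guarantees to change measure between models through Hellinger distance. What appears to be new is the bet on $2H-(\widetilde V-V^*)$, which turns the log-loss bound directly into a regret bound.

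## 2 Problem Setup and Preliminaries

**Markov Decision Processes.** The state space $\mathcal S$ has $S$ elements, the action space has $A$ elements, and an episode has $H$ steps. Given the past, action $a$ in state $s$ at step $h$ yields a reward in $[0,1]$ with mean $r_h(s,a)$ and a next state with law $P_h(\cdot\mid s,a)$. For a kernel $K$ we write $Kf(s,a)=\sum_{s'}K(s'\mid s,a)f(s')$.

**Interaction Protocol.** Like NA, we fix the number of episodes $T\ge2$. Episode $t$ is played with a user $z_t$, who specifies an initial state and a response to every sequence of actions. The resulting trajectory is $(s^t_h,a^t_h,r^t_h,s^t_{h+1})_{h\le H}$. In statements about regret, the responses are drawn from the MDP and the initial states are arbitrary. In statements about stability and unlearning, the sequence $Z=(z_1,\dots,z_T)$ is arbitrary and fixed.

**Value Functions and Regret.** Let $V^\pi_h$ be the value of a policy $\pi$ from step $h$. The optimal values satisfy $V^*_{H+1}=0$, $Q^*_h=r_h+P_hV^*_{h+1}$ and $V^*_h(s)=\max_aQ^*_h(s,a)$. A learner that plays $\pi^t$ in episode $t$ has regret

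$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^*_1(s^t_1)-V^{\pi^t}_1(s^t_1)\big).$$

Write $\mathbf A(Z)$ for the final state of a learner, and $Z'$ for the sequence $Z$ with $z_t$ replaced by a dummy user $z'$.

**Definition 2.1 (Exact unlearning).** A procedure is exact if, for all $Z,t,z'$, it turns a sample of $\mathbf A(Z)$ into a sample of $\mathbf A(Z')$.

**Definition 2.2 (TV-stability).** A learner is $\rho$-TV-stable if, for all $Z,t,z'$, the laws of its outputs on $Z$ and $Z'$ are within TV distance $\rho$.

## 3 (Un)Learning for Prefix Sums

This section does not use the MDP. A learner starts from a fixed model $w_1$. In round $t$ it receives $x_t=\mathrm{EO}_t(z_t;w_{1:t})\in\mathbb R^d$ from a deterministic *environment oracle*. We assume the oracle has *sensitivity* at most $B$: with the models fixed, changing the user moves $x_t$ by at most $B$ in Euclidean norm.

### 3.1 Learning with a Binary Tree

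The nodes of the tree are the dyadic subintervals of $\{1,\dots,2^{\lceil\log_2T\rceil}\}$. Each round belongs to $\ell=\lceil\log_2T\rceil+1\le2\log_2T$ nodes. Node $I$ has a *clean value* $v_I=\sum_{i\in I,\,i\le T}x_i$ and a *noisy value* $\tilde v_I=v_I+\xi_I$. The vectors $\xi_I$ have independent $\mathcal N(0,\sigma^2)$ coordinates and are independent of each other and of the environment.

The binary expansion of $t$ splits $\{1,\dots,t\}$ into nodes. Let $\tilde u_t$ be the sum of their noisy values, with $\tilde u_0=0$. The learner sets

$$w_{t+1}=\mathrm{UPDATE}(w_{1:t},\tilde u_t)$$

for a deterministic map UPDATE. This is NA's Algorithm 2.

The *output* consists of all models and noisy values. The *state* also contains the clean values. These reveal each $x_t$, so stability can only concern the output. Exactness will hold for the whole state.

### 3.2 Unlearning with One Coupling

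Let $\varphi$ be the density of $\ell d$ independent $\mathcal N(0,\sigma^2)$ variables.

> **Algorithm 1 (Unlearn round $t$).**
> 1. Compute $\Delta=x_t-\mathrm{EO}_t(z';w_{1:t})$. Stack the noise vectors of the nodes containing $t$ into $\eta\in\mathbb R^{\ell d}$, and put $\mu=(\Delta,\dots,\Delta)\in\mathbb R^{\ell d}$.
> 2. With probability $\min\{1,\varphi(\eta+\mu)/\varphi(\eta)\}$, subtract $\Delta$ from the clean values of these nodes, keep all models and noisy values, and stop.
> 3. Otherwise, replace $\eta$ by $-\eta$, keep the other noise, and rerun the learner on $Z'$.

**Theorem 3.1.** *Let $\rho>0$ and $\sigma=B\sqrt{\log_2T}/(\sqrt2\rho)$. Then:*

1. *Algorithm 1 is exact.*
2. *It retrains with probability at most $\rho\sqrt{\ell/(\pi\log_2T)}\le\rho$.*
3. *The learner is $\rho$-TV-stable.*

The proof is in Appendix B. In expectation, a deletion costs one oracle call, $O(d\log T)$ operations, and at most a $\rho$ fraction of a retraining.

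## 4 Reinforcement (Un)Learning

**The Oracle and Its Sensitivity.** The models are now deterministic policies. For each triple $(h,s,a)$, the vector $x_t$ records whether episode $t$ visited it, the reward collected there, and an indicator of the next state. Thus $d=HSA(S+2)$. Each $x_t$ has at most $3H$ nonzero entries, all in $[0,1]$, so we may take $B=\sqrt{6H}$.

The coordinates of $x_1+\dots+x_{t-1}$ are the visit counts $N^t_h(s,a)$, the reward totals $R^t_h(s,a)$ and the transition counts $N^t_h(s,a,s')$. A tilde marks the corresponding coordinate of $\tilde u_{t-1}$.

**The Update.** For $\delta\in(0,1)$, put

$$L=\ln\frac{8SAHT}{\delta},\qquad \epsilon=\sigma\ln T\,\Big(1+\sqrt{2\ln(8Td/\delta)}\Big),$$

$$b(\tilde n)=(H+1)\sqrt{\frac{L}{2(\tilde n-\epsilon)}}+\frac{\epsilon}{\tilde n}\big(1+2H(S+1)\big).$$

> **Algorithm 2 (Policy for episode $t$; NA's Algorithm 4).** Set $\widetilde V^t_{H+1}=0$. For $h=H,\dots,1$:
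> 1. For each $(s,a)$, let $\tilde n=\widetilde N^t_h(s,a)$. If $\tilde n<2\epsilon$, set $\widetilde Q^t_h(s,a)=H$. Otherwise set
> $$\widetilde Q^t_h(s,a)=\min\Big\{H,\ \frac{\widetilde R^t_h(s,a)+\sum_{s'}\widetilde N^t_h(s,a,s')\widetilde V^t_{h+1}(s')}{\tilde n}+b(\tilde n)\Big\}.$$
> 2. Set $\widetilde V^t_h(s)=\max_a\widetilde Q^t_h(s,a)$, and let $\pi^t_h(s)$ be a maximizer chosen by a fixed rule.

**Theorem 4.1.** *Let $\rho>0$, $\delta\in(0,1)$ and $\sigma=B\sqrt{\log_2T}/(\sqrt2\rho)$. The learner of Section 3.1, with Algorithm 2 as its update, is $\rho$-TV-stable. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le29H^2\sqrt{SATL}+(6+60\epsilon)H^2S^2AL.$$

*In particular,*

$$\mathrm{Reg}(T)\le\Big(H^2\sqrt{SAT}+H^2S^2A+\frac{H^{2.5}S^2A}{\rho}\Big)\cdot\mathrm{polylog}(T,H,S,A,1/\delta).$$

Stability is a case of Theorem 3.1. The regret bound is proved in Appendix C.

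**Remark 4.2 (The printed parameters).** We have made three corrections to NA's description.

- Their pseudocode sets the terminal value to $H$, which would push every estimate to the cap $H$. We use $0$.
- They give $B=\sqrt{3H}$, which bounds one vector $x_t$ rather than a difference of two. Theorem 4.1 also holds with their value when $T\ge12$. The regret proof is unchanged, and the TV bound becomes $\rho\sqrt{2\ell/(\pi\log_2T)}\le\rho$.
- Their bonus is printed with $\sqrt S+1$, but the last step of their optimism proof (their Lemma C.7) requires $S+1$, which we use. Theorem 4.1 also holds with the printed bonus if negative noisy transition counts are set to zero (Remark C.4). Neither their proof nor ours covers the printed bonus without that truncation.

## 5 Conclusion and Discussion

Each half of NA's theorem rests on one observation. Stability holds because a change of user amounts to a translation of the noise. Regret is small because suboptimal play, beyond what the confidence widths allow, would let a bettor beat Laplace's rule.

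The regret argument uses the noise only through a uniform bound on the errors in the counts, so it applies to other counting mechanisms with such a bound. It does not improve the factor $H^{2.5}S^2A$ that multiplies $1/\rho$.

## References

Agarwal, A., Jiang, N., Kakade, S. M., and Sun, W. *Reinforcement Learning: Theory and Algorithms*. Monograph draft, 2022.

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. *IEEE Symposium on Security and Privacy*, 2015.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chan, T.-H. H., Shi, E., and Song, D. Private and continual release of statistics. *ACM TISSEC*, 2011.

Chowdhury, S. R. and Zhou, X. Differentially private regret minimization in episodic Markov decision processes. *AAAI*, 2022.

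Denisov, S., McMahan, H. B., Rush, K., Smith, A., and Thakurta, A. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

Drago, S., Mussi, M., and Metelli, A. M. A refined analysis of UCBVI. arXiv:2502.17370, 2025.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. *STOC*, 2010.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Foster, D. J. and Rakhlin, A. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

Grünwald, P. *The Minimum Description Length Principle*. MIT Press, 2007.

Jain, P., Raskhodnikova, S., Sivakumar, S., and Smith, A. The price of differential privacy under continual observation. *ICML*, 2023.

Jonsson, A., Kaufmann, E., Ménard, P., Domingues, O. D., Leurent, E., and Valko, M. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

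Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

Nguyen, Q. and Mehta, N. A. Adversarial online multi-task reinforcement learning. arXiv:2301.04268, 2023.

Nguyen-Tang, T. and Arora, R. Exact unlearning in reinforcement learning. *ICML*, 2026. arXiv:2606.04182.

Ullah, E. and Arora, R. From adaptive query release to machine unlearning. *ICML*, 2023.

Ullah, E., Mai, T., Rao, A., Rossi, R. A., and Arora, R. Machine unlearning via algorithmic stability. *COLT*, 2021.

Vietri, G., Balle, B., Krishnamurthy, A., and Wu, Z. S. Private reinforcement learning with PAC and regret guarantees. *ICML*, 2020.

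Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

## A Technical Lemmas

We use two standard tail bounds, valid for every $\lambda>0$.

- **Gaussian tail.** A centered Gaussian of variance at most $v$ exceeds $\sqrt{2v\lambda}$ with probability at most $e^{-\lambda}$.
- **Azuma–Hoeffding.** If $X_1,\dots,X_n\in[0,M]$ are adapted to a filtration $(\mathcal F_i)$, then $\sum_i(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}])$ exceeds $M\sqrt{n\lambda/2}$ with probability at most $e^{-\lambda}$. The same holds for its negative.

The next two lemmas are known. We include their proofs.

**Lemma A.1 (Reflection coupling).** *Let $\eta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ have density $\varphi$, and fix a vector $\mu$. Set $\eta'=\eta+\mu$ with probability $\min\{1,\varphi(\eta+\mu)/\varphi(\eta)\}$, and $\eta'=-\eta$ otherwise. Then $\eta'$ has density $\varphi$, and the second case has probability at most $\|\mu\|/(\sigma\sqrt{2\pi})$.*

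*Proof.* The first case contributes $\min\{\varphi(y-\mu),\varphi(y)\}$ to the density of $\eta'$ at $y$. Since $\varphi$ is even, the second contributes $(\varphi(y)-\varphi(y-\mu))_+$. These add up to $\varphi(y)$. The second contribution is positive exactly when $\langle y,\mu\rangle<\|\mu\|^2/2$. Its integral is therefore $\Pr\big(|\mathcal N(0,\sigma^2)|<\|\mu\|/2\big)\le\|\mu\|/(\sigma\sqrt{2\pi})$. ∎

**Lemma A.2 (Laplace's rule).** *For $y_1,\dots,y_n\in\mathcal S$, let $\bar p_i(y)=\frac{1+\#\{j<i:\,y_j=y\}}{S+i-1}$. Every distribution $p$ on $\mathcal S$ satisfies $\prod_i p(y_i)/\bar p_i(y_i)\le(n+1)^S$.*

*Proof.* If $y$ occurs $n_y$ times, then $\prod_i\bar p_i(y_i)=(S-1)!\prod_yn_y!\big/(n+S-1)!$. Hence

$$\prod_i\frac{p(y_i)}{\bar p_i(y_i)}=\binom{n+S-1}{n}\cdot\Big(n!\prod_y\frac{p(y)^{n_y}}{n_y!}\Big).$$

The first factor counts the possible vectors $(n_y)$, so it is at most $(n+1)^S$. The second is a multinomial probability, so it is at most $1$. ∎

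## B Unlearning Guarantees

*Proof of Theorem 3.1.* Fix $Z,t,z'$ and condition on the noise of all nodes that do not contain $t$. The state is then a deterministic function $\mathbf A(Z;\eta)$. The models $w_{1:t}$ use only nodes inside $\{1,\dots,t-1\}$, so they depend on neither $\eta$ nor the $t$-th user. Hence $\mu$ is a constant, and $\|\mu\|\le B\sqrt\ell$.

We claim that the runs $\mathbf A(Z;\eta)$ and $\mathbf A(Z';\eta+\mu)$ have the same output. Suppose they share $w_{1:i}$ for some $i\ge t$. Then they share $x_1,\dots,x_i$, except that $x_t$ is smaller by $\Delta$ in the second run. A node inside $\{1,\dots,i\}$ that contains $t$ thus loses $\Delta$ in clean value and gains $\Delta$ in noise. So all nodes inside $\{1,\dots,i\}$ have the same noisy values in both runs, and the runs share $w_{i+1}$. By induction they share all models. The same cancellation then applies to every node, which proves the claim.

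Consequently, Step 2 of Algorithm 1 returns $\mathbf A(Z';\eta+\mu)$, while Step 3 returns $\mathbf A(Z';-\eta)$. In both cases the result is $\mathbf A(Z';\eta')$, with $\eta'$ as in Lemma A.1. Since $\eta'$ has density $\varphi$, part 1 follows. By the same lemma, Step 3 has probability at most

$$\frac{B\sqrt\ell}{\sigma\sqrt{2\pi}}=\rho\sqrt{\frac{\ell}{\pi\log_2T}},$$

which is part 2. Finally, the algorithm couples $\mathbf A(Z)$ with $\mathbf A(Z')$ so that their outputs agree unless Step 3 is run. This gives part 3. ∎

## C Regret Bounds

We may assume $T\ge5$, since otherwise $\mathrm{Reg}(T)\le4H$.

**Notation.** Define the overestimate, the add-one kernel and the confidence width by

$$D^t_h=\widetilde V^t_h-V^*_h,\qquad \bar P^t_h(s'\mid s,a)=\frac{N^t_h(s,a,s')+1}{N^t_h(s,a)+S},\qquad c(n)=7H\sqrt{\frac L{n+1}}+\frac{HS(1+30\epsilon)}{n+1}.$$

These appear only in the analysis. In conditional expectations, "the past" includes all the tree noise.

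### C.1 Basic Lemmas

**Lemma C.1 (Concentration).** *There is an event $E$ of probability at least $1-\delta/2$ on which, for all $t\le T$ and all $(h,s,a)$:*

1. *Each coordinate of $\tilde u_{t-1}$ is within $\epsilon$ of its noiseless value.*
2. *With $n=N^t_h(s,a)$,*
$$\Big|R^t_h(s,a)+\sum_{s'}N^t_h(s,a,s')V^*_{h+1}(s')-nQ^*_h(s,a)\Big|\le H\sqrt{nL/2}.$$

*Proof.* The sum $\tilde u_{t-1}$ uses at most $\log_2T\le\ln^2T$ nodes. The noise in each coordinate is thus a centered Gaussian of variance at most $\sigma^2\ln^2T$. It exceeds $\epsilon$ in absolute value with probability at most $\delta/(4Td)$, so part 1 fails with probability at most $\delta/4$.

On successive visits to $(h,s,a)$, the observations $r^t_h+V^*_{h+1}(s^t_{h+1})$ lie in $[0,H]$ and have conditional mean $Q^*_h(s,a)$. Continue this sequence by the constant $Q^*_h(s,a)$ after the last visit, and apply Azuma–Hoeffding for each $n\le T$. Part 2 fails with probability at most $2SAHTe^{-L}=\delta/4$. ∎

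**Lemma C.2 (Optimism).** *On $E$, for all $t,h,s,a$, we have $0\le D^t_h(s)\le H$ and*

$$0\le\widetilde Q^t_h(s,a)-Q^*_h(s,a)\le\bar P^t_hD^t_{h+1}(s,a)+c\big(N^t_h(s,a)\big).\tag{1}$$

*Proof.* Fix $t$. We show that $V^*_{h+1}\le\widetilde V^t_{h+1}\le H$ implies (1) at step $h$. This hypothesis holds for $h=H$, and (1) gives $V^*_h\le\widetilde V^t_h\le H$, so backward induction proves the lemma.

Fix $(s,a)$ and drop the indices. Write $n$, $n(s')$ and $R$ for its statistics, and $\widetilde V$, $D$ for the functions at step $h+1$. If $\tilde n<2\epsilon$, then $\widetilde Q=H$ and $n<3\epsilon$. Hence $c(n)\ge H$ and (1) holds.

Otherwise $n\ge\tilde n-\epsilon>0$. Put $\widehat P(s')=n(s')/n$ and $y=R/n+\widehat P\widetilde V\in[0,H+1]$. Let $\tilde y$ be the noisy version of $y$, so that $\widetilde Q=\min\{H,\tilde y+b(\tilde n)\}$. The two parts of Lemma C.1 give

$$\tilde n\,|\tilde y-y|=\Big|(\widetilde R-R)+\sum_{s'}\big(\tilde n(s')-n(s')\big)\widetilde V(s')-(\tilde n-n)y\Big|\le\epsilon(2+HS+H),$$

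$$|y-Q^*-\widehat PD|\le H\sqrt{L/(2n)}.$$

Each of these errors is covered by one term of the bonus, so

$$|\tilde y-Q^*-\widehat PD|\le b(\tilde n).\tag{2}$$

Since $\widehat PD\ge0$ and $Q^*\le H$, we obtain $0\le\widetilde Q-Q^*\le\widehat PD+2b(\tilde n)$.

Finally, $\bar P\ge\frac n{n+S}\widehat P$ entrywise, and $n+1\le2(\tilde n+\epsilon)\le3\tilde n\le6(\tilde n-\epsilon)$. Therefore

$$\widehat PD\le\bar PD+\frac{HS}{n+1},\qquad 2b(\tilde n)\le7H\sqrt{\frac L{n+1}}+\frac{30HS\epsilon}{n+1}.$$

Adding these gives (1). ∎

**Lemma C.3 (Betting).** *Let the functions $F^t_{h+1}:\mathcal S\to(0,\infty)$ be determined before episode $t$. With probability at least $1-e^{-L}$,*

$$\sum_{t=1}^T\sum_{h=1}^H\ln\frac{F^t_{h+1}(s^t_{h+1})}{\bar P^t_hF^t_{h+1}(s^t_h,a^t_h)}\le2HS^2AL.$$

*Proof.* At step $(t,h)$, consider three distributions for the next state:

$$p=P_h(\cdot\mid s^t_h,a^t_h),\qquad \bar p=\bar P^t_h(\cdot\mid s^t_h,a^t_h),\qquad q(\cdot)=\frac{\bar p(\cdot)\,F^t_{h+1}(\cdot)}{\bar P^t_hF^t_{h+1}(s^t_h,a^t_h)}.$$

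The products below run over all steps, with each distribution evaluated at the observed next state. The sum in the lemma is $\ln\prod(q/\bar p)$.

Given the past, the next state has law $p$, so each factor $q/p$ has conditional mean at most $\sum_{s'}q(s')=1$. By Markov's inequality, $\prod(q/p)\le e^L$ with probability at least $1-e^{-L}$.

Each triple $(h,s,a)$ is visited at most once per episode, so along its visits $\bar p$ is exactly Laplace's rule. Applying Lemma A.2 to each triple gives $\prod(p/\bar p)\le(T+1)^{HS^2A}$. Multiply the two bounds and use $\ln(T+1)\le L$. ∎

### C.2 Proof of the Regret Bound

*Proof of Theorem 4.1.* Write

$$g^t_h=V^*_h(s^t_h)-Q^*_h(s^t_h,a^t_h)\in[0,H],\qquad c^t_h=c\big(N^t_h(s^t_h,a^t_h)\big).$$

Given the past and $s^t_1$, the sum $\sum_hg^t_h$ has the same mean as $\sum_h\big(V^*_h(s^t_h)-r^t_h-V^*_{h+1}(s^t_{h+1})\big)$, namely $V^*_1(s^t_1)-V^{\pi^t}_1(s^t_1)$. By Azuma–Hoeffding, with probability at least $1-e^{-L}$,

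$$\mathrm{Reg}(T)\le\sum_{t,h}g^t_h+H^2\sqrt{TL/2}.\tag{3}$$

Apply Lemma C.3 with $F^t_h=2H-D^t_h$, which is always positive because $\widetilde V^t_h\le H$. Its conclusion, the event $E$ and (3) hold together with probability at least $1-\delta/2-2e^{-L}\ge1-3\delta/4$. Assume that they do. Then $H\le F^t_h\le2H$ by Lemma C.2.

The action $a^t_h$ is greedy, so at $(s^t_h,a^t_h)$ the middle term of (1) equals $D^t_h(s^t_h)+g^t_h$. Thus (1) gives

$$\bar P^t_hF^t_{h+1}(s^t_h,a^t_h)\le F^t_h(s^t_h)-g^t_h+c^t_h.$$

Using $\ln x\ge1-1/x$, we get

$$\ln\frac{F^t_h(s^t_h)}{\bar P^t_hF^t_{h+1}(s^t_h,a^t_h)}\ge\frac{g^t_h-c^t_h}{F^t_h(s^t_h)}\ge\frac{g^t_h-2c^t_h}{2H}.$$

Sum over $h$ and $t$. Since $F^t_1\le2H=F^t_{H+1}$, replacing every numerator $F^t_h(s^t_h)$ by $F^t_{h+1}(s^t_{h+1})$ can only increase the sum on the left. That sum then becomes the one in Lemma C.3, so

$$\sum_{t,h}g^t_h\le2\sum_{t,h}c^t_h+4H^2S^2AL.\tag{4}$$

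It remains to add up the widths. The $i$-th visit to a triple contributes $c(i-1)$, and the $HSA$ triples receive $HT$ visits in total. For $m\le T$ we have $\sum_{i\le m}i^{-1/2}\le2\sqrt m$ and $\sum_{i\le m}i^{-1}\le L$. By Cauchy–Schwarz,

$$\sum_{t,h}c^t_h\le14H^2\sqrt{SATL}+(1+30\epsilon)H^2S^2AL.\tag{5}$$

Combining (3), (4) and (5) proves the first bound. The second follows because $\epsilon\le(\sqrt H/\rho)\cdot\mathrm{polylog}(T,H,S,A,1/\delta)$. ∎

**Remark C.4 (The smaller bonus).** Suppose Algorithm 2 uses $\sqrt S+1$ in the bonus and replaces each $\tilde n(s')$ by its positive part. Only Lemma C.2 needs rechecking. Truncation does not increase the errors in the counts, so (2) still holds with the original $b$, and the upper bound in (1) follows.

For the lower bound, the induction hypothesis gives $\sum_{s'}\tilde n(s')_+\widetilde V(s')\ge\sum_{s'}\tilde n(s')V^*_{h+1}(s')$. The noise in the last sum is a centered Gaussian of variance at most $H^2S\sigma^2\ln^2T$. Outside an event of probability $\delta/4$, which the proof above leaves unused, it is at most $H\sqrt S\epsilon$ in absolute value for all $t,h,s,a$. Repeating the derivation of (2) with $V^*_{h+1}$ in place of $\widetilde V$ gives

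$$\tilde y\ge Q^*-H\sqrt{L/(2n)}-\epsilon(2+H\sqrt S+H)/\tilde n,$$

and the smaller bonus covers both errors.
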